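# Second-Order Multiplier Iteration for Nonlinear Lagrangians without Constraint Qualifications or Strict Complementarity

Claude

*Autonomous unpublished manuscript*

A second-order multiplier iteration with penalty parameter $k$ is expected to turn a multiplier error $e$ into an error $O(k^{-2}e^2)$. For nonlinear Lagrangians, this estimate has been stated under linear independence, strict complementarity, and second-order sufficiency. We show that Newton's method on the dual function does not satisfy it. We then give an iteration, with one local minimization and one linear system per step, that satisfies it from the second step on, with no constraint qualification and no strict complementarity. We assume Lipschitz Hessians, a rescaling function of exponential or modified barrier type, a large fixed $k$, and a start near a multiplier of maximal support that satisfies the second-order sufficient condition. A quadratic exterior penalty is added to the Lagrangian unless a subspace form of that condition holds. If the condition holds at every multiplier of maximal support, any positive starting multiplier is allowed. The rate is optimal in the worst case among updates that use only second-order information at the current minimizer.

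## 1. Introduction

In the multiplier method of Hestenes [1] and Powell [2], the multiplier update is a gradient step on a dual function. Bertsekas [3, 4] analyzed the corresponding Newton step. For equality constraints with linearly independent gradients, and under second-order sufficiency, he obtained quadratic convergence with a constant proportional to the inverse square of the penalty parameter. For inequality constraints, Chen and Liao [5] proved superlinear convergence without strict complementarity, and Chen, Zhu, and Zhao [6] extended this to conic programs. These two results require linear independence (or nondegeneracy), the strong second-order sufficient condition, and a start near the multiplier.

We study the problem

$$\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\ge 0,\quad i=1,\dots,m, \tag{INP}$$

where $f_i:\mathbb R^n\to\mathbb R$, by means of the nonlinear Lagrangians

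$$H(x,u,k)=f_0(x)-k^{-1}\sum_{i=1}^m u_i\psi(kf_i(x)). \tag{1}$$

The first-order update $u_i\mapsto u_i\psi'(kf_i(x))$ was studied by Polyak [7], Polyak and Teboulle [8], and Ren and Zhang [9]. Polyak [10] derived from it a primal-dual method with a growing parameter that converges quadratically on nondegenerate convex problems.

Ren [11] considered Newton's method on the dual function of (1). Under linear independence, strict complementarity, second-order sufficiency, and Lipschitz continuity of the Hessians, Proposition 5 of [11] asserts that the new iterate satisfies

$$\|(\hat x,\hat u)-(x^*,u^*)\|\le\gamma k^{-2}\|u-u^*\|^2 \tag{2}$$

for all large $k$. Following [4], the proof identifies the dual Newton step with a first-order update followed by a Newton step on the Kuhn-Tucker system. This identification [11, Proposition 4] assumes that $\psi'(kf_i(x))=1$ for the active constraints, which is false in general. Proposition 5 below shows that the dual Newton step violates (2) for every $\psi$ in the class.

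This paper keeps the two-stage scheme and modifies it so that (2) holds for degenerate problems. We use

$$H_\theta(x,u,k)=H(x,u,k)+\frac{\theta k}{2}\sum_{i=1}^m\min\{0,f_i(x)\}^2,\qquad\theta\in\{0,1\}. \tag{3}$$

Penalties that combine such terms go back to Kort and Bertsekas [12]. As in [11], the minimization is over a small ball around the solution $x^*$. Let $\Lambda$ be the set of multipliers at $x^*$, which may be unbounded. For Lipschitz Hessians and large $k$, Theorem 7 shows that the multipliers converge to some $u^\infty\in\Lambda$ and that

$$\|\hat x^s-x^*\|+\|u^{s+1}-u^\infty\|\le\gamma k^{-2}\operatorname{dist}(u^s,\Lambda)^2,\qquad s\ge1, \tag{4}$$

with $\gamma$ independent of $k$. For $\theta=1$, it suffices to start near a multiplier of maximal support that satisfies the usual second-order sufficient condition. For $\theta=0$, a subspace form of this condition is needed; the two forms agree if a strictly complementary multiplier exists. If the condition holds at every multiplier of maximal support, the start may range over any compact set of positive vectors.

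Several related results are known for degenerate problems. Under second-order sufficiency alone, Fernández and Solodov proved local linear convergence of the classical multiplier method with a fixed penalty [13] and local superlinear convergence of stabilized sequential quadratic programming [14]. Wright [15] and Izmailov and Solodov [16] obtained fast local methods by identifying constraints; the latter use an overdetermined system, as we do. Our second stage uses known ideas: the error bound of Hager and Gowda [17], the identification rule of Facchinei, Fischer, and Kanzow [18], and the Levenberg-Marquardt regularization of Fan and Yuan [19].

The new part of the analysis concerns the minimizers of (3), uniformly in $k$. Without strict complementarity, the first-order update for (1) need not contract at all. For $f_0=x^2/2$ and $f_1=x$, the ratio of the new multiplier to the old one tends to $1$ as $u\downarrow0$. Theorem 4 isolates the term responsible for this, and our iteration removes that term in one step. Proposition 3 locates the minimizers for arbitrary positive multipliers. Wright and Orban [20] obtained related estimates for the classical logarithmic barrier under the Mangasarian-Fromovitz condition.

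We use the following notation. Norms are Euclidean, and $S(y,\varepsilon)$ is the closed ball with center $y$ and radius $\varepsilon$. We write $f=(f_1,\dots,f_m)^T$. For an index set $J$, $f_J$ and $u_J$ are subvectors, and $\nabla f_J$ is the matrix with columns $\nabla f_i$, $i\in J$. The operations $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$, and $\min$ act on vectors componentwise.

## 2. Preliminaries

Let $L(x,u)=f_0(x)-u^Tf(x)$. We assume the following throughout.

(a) The functions $f_0,\dots,f_m$ are twice continuously differentiable.

(b) The point $x^*$ is feasible, and $\Lambda=\{v\ge0:\nabla_xL(x^*,v)=0,\ v^Tf(x^*)=0\}$ is nonempty.

Let $d(u)=\operatorname{dist}(u,\Lambda)$, and let $\Pi$ be the projection onto $\Lambda$. Define

$$I=\{i\ge1:f_i(x^*)=0\},\qquad B=\{i:v_i>0\text{ for some }v\in\Lambda\},\qquad N=I\setminus B,$$

and let $I^c$ be the set of inactive indices. Put

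$$U=\{u\ge0:u_i>0\text{ for all }i\in B\},\qquad\Lambda^\circ=\Lambda\cap U.$$

Thus $\Lambda^\circ$ consists of the multipliers of maximal support. By convexity, it is dense in $\Lambda$.

Fix $\theta\in\{0,1\}$. A multiplier $v$ satisfies *condition* $(S_\theta)$ if

$$y^T\nabla_x^2L(x^*,v)y>0\quad\text{for all }y\ne0\text{ with }\nabla f_B(x^*)^Ty=0,\ \ \theta\nabla f_N(x^*)^Ty\ge0. \tag{5}$$

Condition $(S_1)$ is the usual second-order sufficient condition on the critical cone. Condition $(S_0)$ follows from the strong second-order sufficient condition, and it coincides with $(S_1)$ when $N=\emptyset$. Our last assumption on the problem is the following.

(c) Some $v\in\Lambda$ satisfies $(S_\theta)$.

Let $\Lambda_\theta$ be the set of $v\in\Lambda^\circ$ that satisfy $(S_\theta)$. It is relatively open in $\Lambda$, and it is nonempty by (c) and density.

The function $\psi$ is twice continuously differentiable on $(b,\infty)$, where $-\infty\le b<0$, and satisfies:

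(H1) $\psi(0)=0$;

(H2) $\psi'>0$ and $\psi'(0)=1$;

(H3) $\psi''<0$;

(H4) $\beta:=\sup_{t>0}t\psi'(t)<\infty$;

(H5) $\psi(t)\to-\infty$ and $\psi'(t)\to+\infty$ as $t\downarrow b$.

Conditions (H1)–(H4) are those of [9, 11], where (H4) is expressed as boundedness of $k\psi'(kt)$ for large $k$. Condition (H5) is discussed in Remark 10. All five hold for $1-e^{-t}$, $\ln(1+t)$, and $t/(1+t)$. In (1), a term with $u_i=0$ is omitted, and $H=+\infty$ if $u_i>0$ and $kf_i(x)\le b$ for some $i$.

Wherever $H_\theta$ is finite, we have $\nabla_xH_\theta(x,u,k)=\nabla_xL(x,\tilde u)$, with

$$\tilde u_i=u_i\psi'(t_i)+\theta t_i^-,\qquad t_i=kf_i(x). \tag{6}$$

We call $(x,w)$ a *stationary pair* if $w\ge0$ and $\nabla_xL(x,w)=0$. We always write $\xi=x-x^*$. The error and the residual of a stationary pair are

$$\rho=\|\xi\|+d(w),\qquad\sigma=\|\min\{f(x),w\}\|. \tag{7}$$

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, on $\psi$, and on the compact sets under discussion, but not on $x$, $u$, $w$, or $k$.

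Hoffman's lemma [21] states that the distance to a nonempty polyhedron is at most a constant times the residual of its defining linear system. Applied to $\Lambda=\{w\ge0:\nabla_xL(x^*,w)=0,\ w_{I^c}=0\}$, it gives

$$d(w)\le C\big((1+\|w\|)\|\xi\|+\|w_{I^c}\|\big) \tag{8}$$

for every stationary pair with $\|\xi\|\le1$.

**Lemma 1.** *Let $V\subset\Lambda_\theta$ be compact, and put $q(x)=(\|f_B(x)\|^2+\theta\|f_N(x)^-\|^2)^{1/2}$. There are $\mu,\kappa>0$ and a neighborhood of $x^*$ on which, for all $v\in V$,*

$$\min\{L(x,v)-f_0(x^*),\ \xi^T\nabla_xL(x,v)\}\ge\mu\|\xi\|^2-\kappa q(x)^2. \tag{9}$$

*Proof.* Put $p(y)^2=\|\nabla f_B(x^*)^Ty\|^2+\theta\|(\nabla f_N(x^*)^Ty)^-\|^2$. There are $\mu,\kappa>0$ such that

$$y^T\nabla_x^2L(x^*,v)y\ge4\mu\|y\|^2-\tfrac12\kappa p(y)^2\qquad(y\in\mathbb R^n,\ v\in V).$$

Otherwise, letting $\mu\to0$ and $\kappa\to\infty$, we would obtain by compactness a unit vector $y$ and a point $v\in V$ that violate (5). Next, $p(\xi)^2\le2q(x)^2+C\|\xi\|^4$. Finally, the two quantities on the left of (9) equal $\frac12\xi^T\nabla_x^2L(x^*,v)\xi$ and $\xi^T\nabla_x^2L(x^*,v)\xi$ up to $o(\|\xi\|^2)$, uniformly on $V$. This proves (9). □

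The next lemma contains a one-sided form of the error bound in [17].

**Lemma 2.** *Let $V\subset\Lambda_\theta$ be compact. There is $\rho_0>0$ such that the following statements hold for every stationary pair $(x,w)$.*

(i) *If $v\in V$ and $\|\xi\|+\|w-v\|\le\rho_0$, then*

$$\frac\mu2\|\xi\|^2+\sum_{i\in I}(v_i-w_i)f_i(x)\le\kappa q(x)^2+C\|w_{I^c}\|\,\|\xi\|. \tag{10}$$

(ii) *If $\Pi(w)\in V$ and $\rho\le\rho_0$, then*

$$\rho\le C\big(\|f_B(x)\|+\theta\|f_N(x)^-\|+\|\min\{f_N(x)^+,w_N\}\|+\|w_{I^c}\|\big) \tag{11}$$

*and $c\rho\le\sigma\le C\rho$. If also $\sigma>0$, then*

$$\{i\ge1:f_i(x)\le\sqrt\sigma\}=I,\qquad\{i:w_i>\sqrt\sigma\}=B. \tag{12}$$

*Proof.* Stationarity gives $\nabla_xL(x,v)=\sum_i(w_i-v_i)\nabla f_i(x)$. For $i\in I$, we have $\nabla f_i(x)^T\xi=f_i(x)+O(\|\xi\|^2)$. Hence

$$\xi^T\nabla_xL(x,v)\le\sum_{i\in I}(w_i-v_i)f_i(x)+C\|w-v\|\,\|\xi\|^2+C\|w_{I^c}\|\,\|\xi\|.$$

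For small $\rho_0$, this and (9) prove (i).

For (ii), let $\Sigma$ be the sum in parentheses in (11), and take $v=\Pi(w)$ in (10). We have $q(x)^2\le C\rho\Sigma$ and $\sum_{i\in B}(w_i-v_i)f_i(x)\le\rho\Sigma$. For $i\in N$, both $w_i$ and $f_i(x)^+$ are at most $C\rho$, so

$$w_if_i(x)^+\le C\rho\min\{f_i(x)^+,w_i\}. \tag{13}$$

Thus (10) gives $\|\xi\|^2\le C\rho\Sigma$. Also $\|w_{I^c}\|^2\le\rho\Sigma$. By (8), $\rho^2\le C\rho\Sigma$, which proves (11).

The components $v_i$, $i\in B$, are bounded away from zero on $V$. For small $\rho_0$, the number $|\min\{f_i(x),w_i\}|$ therefore equals $|f_i(x)|$ on $B$ and $w_i$ on $I^c$. On $N$ it equals $f_i(x)^-+\min\{f_i(x)^+,w_i\}$. Hence $\Sigma\le C\sigma$ and $\sigma\le C\rho$.

Finally, $|f_i(x)|\le C\sigma$ for $i\in I$ and $w_i\le C\sigma$ for $i\notin B$. The remaining $f_i(x)$ and $w_i$ are bounded below by a positive constant. This proves (12). □

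We now fix the ball on which $H_\theta$ is minimized. Choose $\bar v\in\Lambda_\theta$ and apply Lemma 1 to $V=\{\bar v\}$. Let $\varepsilon\in(0,1]$ be any number so small that, on $S(x^*,\varepsilon)$, inequality (9) holds for $\bar v$ and

$$\kappa|f_i(x)|\le\bar v_i/4\quad(i\in B),\qquad f_i(x)\ge f_i(x^*)/2\quad(i\in I^c). \tag{14}$$

A *minimizer* will mean any global minimizer of $H_\theta(\cdot,u,k)$ on $S(x^*,\varepsilon)$. It need not be unique. For a minimizer $x$, the vectors $t$ and $\tilde u$ are given by (6), and $\rho$ refers to the pair $(x,\tilde u)$.

**Proposition 3.** *Assume (a)–(c) and (H1)–(H5), and let $K\subset U$ be compact.*

(i) *There is $k_0$ such that, for $u\in K$ and $k\ge k_0$, minimizers exist, and each gives a stationary pair $(x,\tilde u)$. The numbers $t_i$, $i\in B$, lie in a compact subinterval of $(b,\infty)$ independent of $u$, $k$, and $x$. Moreover,*

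$$\|\tilde u_{I^c}\|\le Ck^{-1}d(u),\qquad\rho\le Ck^{-1/2}. \tag{15}$$

(ii) *If $u^j\in K$, $u^j\to v\in\Lambda_\theta$, and $k_j\to\infty$, then $\tilde u^j\to v$ for every choice of minimizers.*

*Proof.* By (H5), $H_\theta(\cdot,u,k)$ is lower semicontinuous. It is finite at $x^*$, so a minimizer $x$ exists. Comparing $x$ with $x^*$ could lose a factor $\ln k$, because $\psi$ may be unbounded above. We compare $x$ with an intermediate point instead.

Put $\eta_0=\min\{1,|b|/4\}$. We first show that, for scalars $0<\alpha\le1/4$, $\tau>b$, and $\tau'\ge\alpha\tau-\eta_0$,

$$\tau'>b\qquad\text{and}\qquad\psi(\tau)-\psi(\tau')\le C\ln(1/\alpha). \tag{16}$$

If $\tau\le-2\eta_0$, then $\tau'\ge\tau$. If $-2\eta_0<\tau\le2/\alpha$, then $\tau'\ge-2\eta_0>b$, and (H4) bounds the difference by $\psi(1)+\beta\ln(2/\alpha)-\psi(-2\eta_0)$. If $\tau>2/\alpha$, then $\tau'\ge\alpha\tau/2$, and the difference is at most $\beta\ln(2/\alpha)$. This proves (16).

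Define

$$R=1+k\|\xi\|^2+\|t_B\|,\qquad x'=x^*+\alpha\xi,\qquad t'=kf(x').$$

Taylor's formula gives $|t_i'-\alpha t_i|\le C\alpha R$ for $i\in I$, and hence $|t_i'|\le C\alpha R$ for $i\in B$. Choose a constant $c_0\in(0,1/4]$ such that both bounds are at most $\eta_0$ whenever $0<\alpha\le c_0/R$. We consider only such $\alpha$. By (14) and (16), $H_\theta(x',u,k)$ is finite.

For any fixed $v\in\Lambda$,

$$\begin{aligned}k[H_\theta(x,u,k)-f_0(x^*)]={}&k[L(x,v)-f_0(x^*)]+\sum_{i\in B}[v_it_i-u_i\psi(t_i)]\\&-\sum_{i\notin B}u_i\psi(t_i)+\frac\theta2\|t_I^-\|^2,\end{aligned} \tag{17}$$

and the same identity holds at $x'$. At $x'$, the first two terms on the right are at most $C\alpha R$, and the last is at most $\frac\theta4\|t_N^-\|^2+C\alpha R$. For $i\in I^c$, (H4) and (14) give $|\psi(t_i)-\psi(t_i')|\le\beta|\ln(t_i/t_i')|\le C\|\xi\|$. For $i\in N$ with $u_i>0$, we use (16). The inequality $H_\theta(x,u,k)\le H_\theta(x',u,k)$ now yields

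$$k[L(x,v)-f_0(x^*)]+\sum_{i\in B}[v_it_i-u_i\psi(t_i)]+\frac\theta4\|t_N^-\|^2\le C\Big(\alpha R+\|u_N\|\ln\frac1\alpha+\|\xi\|\Big).$$

If (9) holds at $(x,v)$ and $k\ge4\kappa$, it follows that

$$\mu k\|\xi\|^2+\sum_{i\in B}\Big[v_it_i-u_i\psi(t_i)-\frac{\kappa t_i^2}{k}\Big]\le C\Big(\alpha R+\|u_N\|\ln\frac1\alpha+\|\xi\|\Big), \tag{18}$$

where $C$ does not depend on $\alpha$.

To prove (i), take $v=\bar v$ and $\alpha=c_0/R$. For $i\in B$, uniformly in $u\in K$,

$$\bar v_i\tau-u_i\psi(\tau)\ge\tfrac12\bar v_i|\tau|-C\qquad(\tau>b).$$

For $\tau\ge0$, this holds because $\psi$ grows at most logarithmically. For $\tau<0$, it is immediate if $b$ is finite, and it follows from $\psi(\tau)/\tau\to\infty$ as $\tau\to-\infty$ otherwise. By (14), $\kappa t_i^2/k\le\bar v_i|t_i|/4$. Hence (18) gives $R\le C(1+\ln R)$, and so $R\le C$.

Inequality (18) now bounds each $-\psi(t_i)$, $i\in B$, from above. By (H5), these $t_i$ lie in a compact subinterval of $(b,\infty)$. In particular,

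$$c\le\tilde u_i\le C\qquad(i\in B). \tag{19}$$

Since $\|\xi\|\le Ck^{-1/2}$, the point $x$ is interior to the ball for large $k$, and $(x,\tilde u)$ is stationary. For $i\in I^c$, we have $\tilde u_i\le\beta u_i/t_i\le Cu_i/k$. As $\|u_{I^c}\|\le d(u)$, this is the first bound in (15). By (19), $\|\tilde u\|\le C+d(\tilde u)$. Substituting this in (8) and absorbing the term $C\|\xi\|d(\tilde u)$ gives the second bound.

To prove (ii), apply Lemma 1 to $\{v\}$. By (i), $x^j\to x^*$ and $R$ stays bounded. Thus (18) holds with this $v$ for each fixed small $\alpha$ and all large $j$. Since $u_N^j\to0$, every limit point $t_B$ of $(t_B^j)$ satisfies

$$\sum_{i\in B}v_i[t_i-\psi(t_i)]\le C\alpha.$$

Let $\alpha\downarrow0$. Since $\tau>\psi(\tau)$ for $\tau\ne0$, we obtain $t_B=0$. Hence $\tilde u_B^j\to v_B$. The other components tend to zero by (15). □

We shall use two types of sets of multipliers.

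(A) $K=\{u\ge0:\operatorname{dist}(u,V)\le\delta\}$, where $V\subset\Lambda_\theta$ is nonempty and compact, and $\delta>0$ is sufficiently small, depending on $V$. The set $V$ may be a single point.

(B) $K$ is any compact subset of $U$. This type is allowed when $\Lambda_\theta=\Lambda^\circ$.

Define

$$\nu(u,k)=\min\{\|u_N\|,(\|u_N\|/k)^{1/2}\},\qquad r(u,k)=k^{-1}d(u)+\nu(u,k). \tag{20}$$

**Theorem 4.** *Assume (a)–(c) and (H1)–(H5), and let $K$ be of type (A) or (B). There are $k_0$ and a compact set $V'\subset\Lambda_\theta$ such that, for $u\in K$, $k\ge k_0$, and every minimizer,*

$$\Pi(\tilde u)\in V',\qquad\rho\le Cr(u,k). \tag{21}$$

*If $u_N=0$, then also $\|\tilde u-u\|\le Cd(u)$.*

*Proof.* In case (B), the set $V'$ exists by (15) and (19).

In case (A), choose $\eta_1>0$ such that $V'=\{v\in\Lambda:\operatorname{dist}(v,V)\le2\eta_1\}$ lies in $\Lambda_\theta$. Let $\rho_0$ be given by Lemma 2 for $V'$, and take any $0<\eta\le\min\{\eta_1,\rho_0/2\}$. By Proposition 3 and compactness of $V$, for small $\delta\le\eta$ and large $k$ we have $K\subset U$ and

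$$\|\xi\|+\|\tilde u-u\|\le\eta\qquad(u\in K). \tag{22}$$

Then $\Pi(u)$ and $\Pi(\tilde u)$ lie in $V'$, and $\|\xi\|+\|\tilde u-\Pi(u)\|\le\rho_0$.

In both cases, (11) applies for large $k$. By (6), $\theta\|f_N(x)^-\|\le\|\tilde u_N\|/k\le\rho/k$, and this term can be absorbed in the left side. If $i\in N$ and $f_i(x)>0$, then $\tilde u_i\le u_i$ and $\tilde u_if_i(x)\le\beta u_i/k$. Hence

$$\|\min\{f_N(x)^+,\tilde u_N\}\|\le C\nu(u,k). \tag{23}$$

Put $D=kr(u,k)=d(u)+k\nu(u,k)$. From (11), (15), and (23),

$$\rho\le Ck^{-1}(\|t_B\|+D). \tag{24}$$

To obtain (21), it remains to prove that $\|t_B\|\le CD$.

In case (A), apply (10) with $w=\tilde u$ and $v=\Pi(u)$, and multiply by $k$. Using (15), we get

$$\sum_{i\in B}(v_i-\tilde u_i)t_i\le\frac\kappa k\|t_B\|^2+\Big[\frac{\kappa\theta}{k}\|t_N^-\|^2+\sum_{i\in N}\tilde u_it_i\Big]+Cd(u)\rho. \tag{25}$$

If $t_i<0$, then $\tilde u_it_i\le-\theta t_i^2$. For $k\ge\kappa$, the bracket is therefore at most $\sum_{i\in N}\tilde u_it_i^+$. By (13) and (23), this is at most $Ck\rho\,\nu(u,k)$. By (H3) and Proposition 3(i),

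$$(u_i-\tilde u_i)t_i\ge ct_i^2,\qquad|u_i-\tilde u_i|\le C|t_i|\qquad(i\in B). \tag{26}$$

So the left side of (25) is at least $c\|t_B\|^2-d(u)\|t_B\|$. For large $k$, (24) and (25) give

$$\|t_B\|^2\le CD(\|t_B\|+\rho)\le CD(\|t_B\|+D),$$

and therefore $\|t_B\|\le CD$.

In case (B), $K\cap\Lambda$ is a compact, possibly empty, subset of $\Lambda_\theta$. Points of $K$ near it are covered by case (A). On the rest of $K$, the function $d$ is bounded away from zero, and $\|t_B\|\le CD$ because $t_B$ is bounded.

Finally, let $u_N=0$. Then $D=d(u)$, and (26) gives $\|\tilde u_B-u_B\|\le Cd(u)$. The other components of $\tilde u-u$ have norm at most $d(\tilde u)+d(u)\le Cd(u)$. □

## 3. The Second-Order Multiplier Iteration

We first examine Newton's method for the dual function $\phi_k(u)=\min\{H(x,u,k):x\in S(x^*,\varepsilon)\}$, namely

$$u^{\mathrm{new}}=u-[\nabla^2\phi_k(u)]^{-1}\nabla\phi_k(u). \tag{27}$$

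**Proposition 5.** *Let $\psi$ satisfy (H1)–(H4), and let $n=m=1$ and $f_0(x)=f_1(x)=x$, so that $x^*=0$ and $u^*=1$. There is $u>1$ such that, for all large $k$, the error $u^{\mathrm{new}}-u^*$ is a nonzero constant independent of $k$.*

*Proof.* For $u>1$, let $t(u)>0$ solve $u\psi'(t)=1$, and put $g(u)=\psi(t(u))$. Then $g$ is continuously differentiable and $g'>0$. For large $k$, the minimizer is $t(u)/k$, and $\phi_k'(u)=-g(u)/k$. Thus $u^{\mathrm{new}}=u-g(u)/g'(u)$, which does not depend on $k$.

Suppose that $u^{\mathrm{new}}=1$ for all $u>1$. Then $g(u)=a(u-1)$ for some $a>0$, that is, $(\psi(t)+a)\psi'(t)=a$ for $t>0$. Integration gives $\psi(t)=\sqrt{a^2+2at}-a$, which contradicts (H4). □

This problem satisfies all the assumptions of [11], and $(u,k)$ lies in the region considered there for all large $k$. Hence (27) does not satisfy (2) with $\gamma$ independent of $k$. For example, $\psi(t)=1-e^{-t}$ gives $u^{\mathrm{new}}-1=-(u-1)^2$, while the first-order update is exact.

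We therefore apply the second-order step to the unscaled constraints, starting from $(x,\tilde u)$. Given a stationary pair $(x,w)$ with residual $\sigma>0$, put

$$\hat I=\{i\ge1:f_i(x)\le\sqrt\sigma\},\qquad\hat B=\{i:w_i>\sqrt\sigma\},$$

$$F(y,\lambda)=\begin{pmatrix}\nabla f_0(y)-\nabla f_{\hat B}(y)\lambda\\ f_{\hat I}(y)\end{pmatrix}.$$

With $z=(x,w_{\hat B})$ and $G=F'(z)$, define $\hat z=(\hat x,\hat u_{\hat B})$ by the positive definite system

$$(G^TG+\sigma\,\mathrm{Id})(\hat z-z)=-G^TF(z), \tag{28}$$

and set $\hat u_i=0$ for $i\notin\hat B$. If $\sigma=0$, set $(\hat x,\hat u)=(x,w)$. We call $(\hat x,\hat u)$ the *correction* of $(x,w)$. Constraints in $\hat I\setminus\hat B$ are kept as equations but receive no multiplier.

**Algorithm**

*Step 1.* Choose $\theta\in\{0,1\}$, $k>0$, and $u^0\ge0$. Put $s=0$.

*Step 2.* Find a minimizer $x^s$ of $H_\theta(\cdot,u^s,k)$.

*Step 3.* Compute $\tilde u^s$ from (6).

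*Step 4.* Let $(\hat x^s,u^{s+1})$ be the correction of $(x^s,\tilde u^s)$.

*Step 5.* Increase $s$ by one and go to Step 2.

To measure the continuity of the Hessians, let

$$\omega(a)=\max_{0\le i\le m}\ \max_{x\in S(x^*,a)}\|\nabla^2f_i(x)-\nabla^2f_i(x^*)\|.$$

**Proposition 6.** *Assume (a)–(c), and let $V\subset\Lambda_\theta$ be compact. There is $\rho_1>0$ with the following property. If $(x,w)$ is a stationary pair with $\Pi(w)\in V$ and $\rho\le\rho_1$, then $\hat u$ is nonnegative with support $B$, and*

$$\|\hat x-x^*\|+d(\hat u)\le C\rho\,(\rho+\omega(\rho)),\qquad\|\hat u-w\|\le C\rho. \tag{29}$$

*Proof.* By Lemma 2, $c\rho\le\sigma\le C\rho$. The case $\sigma=0$ is therefore trivial. Let $\sigma>0$, so that $\hat I=I$ and $\hat B=B$. Put

$$v=\Pi(w),\qquad z^*=(x^*,v_B),\qquad T=\{0\}\times\ker\nabla f_B(x^*),\qquad\zeta=\rho+\omega(\rho).$$

The map $F$ vanishes on $z^*+T$, and

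$$F'(z^*)=\begin{pmatrix}\nabla_x^2L(x^*,v)&-\nabla f_B(x^*)\\\nabla f_I(x^*)^T&0\end{pmatrix}.$$

If $(y,\lambda)$ lies in the kernel of this matrix, then $\nabla f_I(x^*)^Ty=0$ and $y^T\nabla_x^2L(x^*,v)y=0$. By (5), $y=0$. Thus the kernel equals $T$ for every $v\in V$.

We have $z\in S(z^*,\rho)$, and $\|F'-F'(z^*)\|\le C\zeta$ on this ball. By compactness of $V$, for small $\rho_1$,

$$\|Gp\|\ge c\|p\|\quad(p\in T^\perp),\qquad\|Gp\|\le C\rho\|p\|\quad(p\in T). \tag{30}$$

The second bound uses only $\|\nabla f_B(x)-\nabla f_B(x^*)\|\le C\rho$.

Let $\bar z=(x^*,\bar u_B)$ be the projection of $z$ onto $z^*+T$, and extend $\bar u_B$ by zeros to a vector $\bar u$. Then $z-\bar z\in T^\perp$, and both $\|z-\bar z\|$ and $\|\bar z-z^*\|$ are at most $\rho$. For small $\rho_1$, the components of $\bar u_B$ are bounded below by a positive constant, so $\bar u\in\Lambda$. Since $F(\bar z)=0$,

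$$F(z)=G(z-\bar z)+h,\qquad\|h\|\le C\zeta\rho.$$

By (28), the vector $e=\hat z-\bar z$ satisfies

$$G^TGe+\sigma e=\sigma(z-\bar z)-G^Th. \tag{31}$$

Write $e=e_0+e_1$ with $e_0\in T$ and $e_1\in T^\perp$. The inner product of (31) with $e_0$ gives $\sigma\|e_0\|^2=-(Ge_0)^T(Ge+h)$. By (30) and $\sigma\ge c\rho$, we obtain $\|e_0\|\le C(\|Ge\|+\|h\|)$. Also $c\|e_1\|\le\|Ge\|+C\rho\|e_0\|$. Therefore

$$\|e\|\le C(\|Ge\|+\zeta\rho). \tag{32}$$

The inner product of (31) with $e$, together with (32) and $\sigma\le C\zeta$, gives

$$\|Ge\|^2\le\sigma\rho\|e\|+\|h\|\,\|Ge\|\le C\zeta\rho\,(\|Ge\|+\zeta\rho).$$

Hence $\|Ge\|\le C\zeta\rho$, and $\|e\|\le C\zeta\rho$ by (32). This proves the first bound in (29) and the positivity of $\hat u_B$. The second bound follows from $\|\bar u-w\|\le2\rho$. □

We can now state the main result.

**Theorem 7.** *Assume (a)–(c) and (H1)–(H5), and let $K$ be of type (A) or (B). There are $k_0,\gamma>0$ such that the following statements hold for every $k\ge k_0$, every $u^0\in K$, and every choice of minimizers.*

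(i) *The algorithm is well defined, and $u^s$ has support $B$ for $s\ge1$. The sequences $x^s$ and $\hat x^s$ converge to $x^*$, and $u^s$ converges to some $u^\infty\in\Lambda_\theta$.*

(ii) *For all $s\ge0$,*

$$\|\hat x^s-x^*\|+\|u^{s+1}-u^\infty\|\le\gamma r_s\big(r_s+\omega(\gamma r_s)\big), \tag{33}$$

*where $r_s=r(u^s,k)$. For $s\ge1$, we have $r_s=k^{-1}d(u^s)$. In particular, $u^s$ converges Q-superlinearly.*

(iii) *If the Hessians $\nabla^2f_i$, $i=0,\dots,m$, are Lipschitz continuous near $x^*$, then*

$$\|\hat x^s-x^*\|+\|u^{s+1}-u^\infty\|\le\gamma k^{-2}d(u^s)^2\le\gamma k^{-2}\|u^s-u^\infty\|^2 \tag{34}$$

*for all $s\ge1$. This also holds for $s=0$ if $N=\emptyset$ or $u^0_N=0$.*

*Proof.* Consider one step from a point $u$ in a set of type (A) or (B), and write $r=r(u,k)$. Since $r\le Ck^{-1/2}$, Theorem 4 and Proposition 6 apply for large $k$. They show that $\hat u$ is nonnegative with support $B$ and that

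$$\|\hat x-x^*\|+d(\hat u)\le Cr(r+\omega(Cr)),\qquad\operatorname{dist}(\hat u,V')\le Ck^{-1/2}. \tag{35}$$

If $u_N=0$, then $r=d(u)/k$. After increasing $k_0$, we then also have

$$d(\hat u)\le\tfrac12d(u),\qquad\|\hat u-u\|\le\|\hat u-\tilde u\|+\|\tilde u-u\|\le Cd(u). \tag{36}$$

Let $V'$ be the set that Theorem 4 associates with $K$. By (35), there is $C_1$ such that

$$d(u^1)\le\operatorname{dist}(u^1,V')\le C_1k^{-1/2}.$$

Let $K'$ be a set of type (A) around $V'$, with radius $\delta'$, and let $C_2$ be the constant in (36) for $K'$. None of these objects depends on $k$. Increase $k_0$ so that the one-step estimates hold on $K'$ and $(1+2C_2)C_1k_0^{-1/2}\le\delta'$.

Then $u^1\in K'$ and $u_N^1=0$. If $u^1,\dots,u^s\in K'$, then (36) applies to each of them, and

$$\operatorname{dist}(u^{s+1},V')\le C_1k^{-1/2}+C_2\sum_{j=1}^s2^{1-j}d(u^1)\le\delta'.$$

By induction, $u^s\in K'$ for all $s\ge1$. By (36), the sequence is Cauchy and $d(u^s)\to0$. Its limit $u^\infty$ lies in $K'\cap\Lambda\subset\Lambda_\theta$, and

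$$\|u^s-u^\infty\|\le2C_2d(u^s)\qquad(s\ge1). \tag{37}$$

The convergence of $x^s$ and $\hat x^s$ follows from (21) and (35). This proves (i). Combining (35) with (37) at index $s+1$ proves (ii). For Lipschitz Hessians, $\omega(a)\le Ca$ for small $a$, and (iii) follows after enlarging $\gamma$. □

For example, suppose that $\nabla^2f_0(x^*)$ is positive definite and the constraints are concave. Then every multiplier satisfies $(S_0)$. As soon as one multiplier exists, Theorem 7 applies to the unmodified Lagrangian (1) from every $u^0>0$, with $k_0$ depending on $u^0$.

The next result shows that the rate in (34) is the best that second-order information can guarantee. An *update rule* is any function of $u$, $k$, the minimizer $x$, and the values, gradients, and Hessians of $f_0,\dots,f_m$ at $x$.

**Proposition 8.** *Let $\psi$ satisfy (H1)–(H5). For $0<t\le1$ and $k\ge4$, put $a=t/k$ and $u=1/\psi'(t)$. Consider the two problems with*

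$$f_0^\pm(x)=x+\tfrac12(x-a)^2\pm\tfrac16(x-a)^3,\qquad f_1(x)=x,$$

*with minimization on $S(0,1/2)$. Both have the nondegenerate local solution $x^*=0$, with multipliers $u^*_\pm$. For every update rule, its output $\hat u$ satisfies*

$$|\hat u-u^*_\pm|\ge ck^{-2}|u-u^*_\pm|^2$$

*for at least one of the two problems, where $c>0$ depends only on $\psi$.*

*Proof.* On $S(0,1/2)$, we have $1/4\le(f_0^\pm)''\le7/4$. Both functions $H_\theta$ are therefore strictly convex, and their derivatives vanish at $a$. Thus $a$ is the minimizer in both problems. The data agree at $a$ up to second order, so the rule returns the same $\hat u$ for both.

The multipliers are $u^*_\pm=1-a\pm a^2/2>0$. One of the two errors is therefore at least $a^2/2=t^2/(2k^2)$. On the other hand, $|u-u^*_\pm|\le(u-1)+2a\le Ct$. □

*Remark 9.* The penalty term in (3) cannot be omitted under $(S_1)$ alone, whatever multiplier update is used. Take

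$$f_0=\tfrac12(x_1^2+x_2^2)+2x_1x_2,\qquad f_1=x_1,\qquad f_2=x_2.$$

Then $x^*=0$, $\Lambda=\{0\}$, and $(S_1)$ holds. Fix $k$, and suppose that local minimizers $x^s$ of $H(\cdot,u^s,k)$ tend to $0$. Stationarity forces $u^s\to0$. Hence $\nabla_x^2H(x^s,u^s,k)$ tends to $\nabla^2f_0$, which has the eigenvalue $-1$, a contradiction. This problem is covered by Theorem 7 with $\theta=1$. It is not covered by [5, 6], because the strong second-order condition fails.

*Remark 10.* For starts of type (A), condition (H5) can be dropped if $\theta=1$ or $N=\emptyset$. Let $\psi$ satisfy (H1)–(H4), and fix $\tau\in(b,0)$. As in [22], replace $\psi$ to the left of $\tau$ by its second-order Taylor polynomial at $\tau$. The new function satisfies (H1)–(H5), so Theorem 7 applies to it.

For small $\delta$ and large $k$, the vector $t_B$ is small at every step. At the first step this follows from (22) and (26), and at later steps from $\|t_B\|\le Cd(u^s)$. Also $\theta\|t_N^-\|\le\rho\le Ck^{-1/2}$. Thus all $t_i$ exceed $\tau$. Each $x^s$ is then a local minimizer for the original $\psi$, with the same $\tilde u^s$. In this sense, the local result covers the whole class of [11] under the assumptions made there.

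## References

[1] M. R. Hestenes, "Multiplier and gradient methods," *Journal of Optimization Theory and Applications*, vol. 4, pp. 303–320, 1969.

[2] M. J. D. Powell, "A method for nonlinear constraints in minimization problems," in *Optimization*, pp. 283–298, Academic Press, 1969.

[3] D. P. Bertsekas, "On the convergence properties of second-order multiplier methods," *Journal of Optimization Theory and Applications*, vol. 25, pp. 443–449, 1978.

[4] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[5] L. Chen and A. Liao, "On the convergence properties of a second-order augmented Lagrangian method for nonlinear programming problems with inequality constraints," *Journal of Optimization Theory and Applications*, vol. 187, pp. 248–265, 2020.

[6] L. Chen, J. Zhu, and X. Zhao, "A unified convergence analysis of a second-order method of multipliers for nonlinear conic programming," arXiv:2109.14786, 2021.

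[7] R. A. Polyak, "Modified barrier functions (theory and methods)," *Mathematical Programming*, vol. 54, pp. 177–222, 1992.

[8] R. A. Polyak and M. Teboulle, "Nonlinear rescaling and proximal-like methods in convex optimization," *Mathematical Programming*, vol. 76, pp. 265–284, 1997.

[9] Y.-H. Ren and L.-W. Zhang, "The dual algorithm based on a class of nonlinear Lagrangians for nonlinear programming," in *Proceedings of the 6th World Congress on Intelligent Control and Automation*, pp. 934–938, 2006.

[10] R. A. Polyak, "Primal-dual exterior point method for convex optimization," *Optimization Methods and Software*, vol. 23, pp. 141–160, 2008.

[11] Y.-H. Ren, "Second-order multiplier iteration based on a class of nonlinear Lagrangians," *Abstract and Applied Analysis*, vol. 2014, Article ID 210284, 2014.

[12] B. W. Kort and D. P. Bertsekas, "Combined primal-dual and penalty methods for convex programming," *SIAM Journal on Control and Optimization*, vol. 14, pp. 268–294, 1976.

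[13] D. Fernández and M. V. Solodov, "Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition," *SIAM Journal on Optimization*, vol. 22, pp. 384–407, 2012.

[14] D. Fernández and M. V. Solodov, "Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems," *Mathematical Programming*, vol. 125, pp. 47–73, 2010.

[15] S. J. Wright, "Constraint identification and algorithm stabilization for degenerate nonlinear programs," *Mathematical Programming*, vol. 95, pp. 137–160, 2003.

[16] A. F. Izmailov and M. V. Solodov, "Newton-type methods for optimization problems without constraint qualifications," *SIAM Journal on Optimization*, vol. 15, pp. 210–228, 2004.

[17] W. W. Hager and M. S. Gowda, "Stability in the presence of degeneracy and error estimation," *Mathematical Programming*, vol. 85, pp. 181–192, 1999.

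[18] F. Facchinei, A. Fischer, and C. Kanzow, "On the accurate identification of active constraints," *SIAM Journal on Optimization*, vol. 9, pp. 14–32, 1998.

[19] J.-Y. Fan and Y.-X. Yuan, "On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption," *Computing*, vol. 74, pp. 23–39, 2005.

[20] S. J. Wright and D. Orban, "Properties of the log-barrier function on degenerate nonlinear programs," *Mathematics of Operations Research*, vol. 27, pp. 585–613, 2002.

[21] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[22] A. Ben-Tal and M. Zibulevsky, "Penalty/barrier multiplier methods for convex programming problems," *SIAM Journal on Optimization*, vol. 7, pp. 347–366, 1997.
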